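# Polynomial-time list recovery of $m$-sparse signals of prime length $N$ from any $m+K+\varepsilon N$ Fourier measurements with $K$ outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ measurements of an $m$-sparse signal of length $N$, of which $K$ are outliers with arbitrary positions and values. The measurement matrix consists of any $n$ rows of the Fourier matrix of prime size, or of a Gaussian Toeplitz matrix with a fixed rational parameter. It is known that $\ell_0$ minimization identifies the signal if $n\ge 2m+2K$. We prove that, for fixed $\varepsilon>0$, the condition $n\ge m+K+\varepsilon N$ leaves only polynomially many solutions. A deterministic algorithm lists them in polynomial time if the data lie in the field generated by the matrix entries. The same holds for $n\ge 2m+K+\varepsilon n$, whereas $n=m+K$ allows exponentially many solutions. For arbitrary complex signals and rounded or noisy data, the list is accurate to $2^{\mathrm{poly}(N)}$ times the noise level. For arbitrary fixed amplitudes on random supports of density at most $1/2-\varepsilon$, the $\ell_0$ minimizer is unique and correct with high probability if $n\ge m+K+\varepsilon N$. The proofs use a reduction to the recent list decoders for Reed–Solomon codes over prime fields.

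## 1. Introduction

A sparse vector is determined by few linear measurements, even if some of them are wrong. Let $A\in\mathbb C^{n,N}$, $n\le N$, $N\ge2$, and let $\|x\|_0$ count the non-zero entries of $x$. We are given

$$b=Ax_0+z_0+e_0,\qquad \|x_0\|_0\le m,\quad \|e_0\|_0\le K,\quad \|z_0\|_2\le\delta, \tag{1}$$

where $e_0$ contains the outliers and $z_0$ is noise. For $z_0=0$ and $\lambda\ge1$, Popilka, Setzer and Steidl [18] considered

$$(\mathrm P_{0,0})\qquad \arg\min_{x,e}\ \|e\|_0+\lambda\|x\|_0\qquad\text{s.t.}\quad Ax+e=b .$$

They proved exact recovery for $n\ge 2K+(\lambda+1)m$, provided that all square submatrices of $A$ are invertible. They name two examples of such matrices, and these are the subject of this paper. For an arbitrary set $J\subset\{0,\dots,N-1\}$ of $n$ rows, let

$$
\begin{aligned}
&(\mathrm F)\qquad A=(q^{jk})_{j\in J,\,0\le k<N}, && q=e^{2\pi\mathrm i/N},\quad N\text{ prime},\\
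&(\mathrm G)\qquad A=(q^{(j-k)^2})_{j\in J,\,0\le k<N}, && q=e^{-\sigma},\quad \sigma>0\text{ rational and fixed}.
\end{aligned}
$$

Their square submatrices are invertible by Chebotarev's theorem [20] and by total positivity [13], respectively. The rationality of $\sigma$ is an additional assumption of ours.

Below $2m+2K$ measurements, the data need not determine $x_0$. We therefore study

$$(\mathrm L_{m,K})\qquad \text{find all }(x,e)\text{ with }\ Ax+e=b,\quad \|x\|_0\le m,\quad \|e\|_0\le K .$$

We show that for (F), (G) and every fixed $\varepsilon>0$ this problem has polynomially many solutions whenever

$$n\ge m+K+\varepsilon N\qquad\text{or}\qquad n\ge 2m+K+\varepsilon n. \tag{2}$$

The solutions can be computed in polynomial time, exactly for $b\in\mathbb Q(q)^n$ and approximately for noisy data. If $n$ is proportional to $N$, the first condition essentially halves the bound $2m+2K$, and it is optimal up to the term $\varepsilon N$. If $n=o(N)$, only the second condition applies, and we lower only the coefficient of $K$. The fraction of outliers may be close to one in both cases.

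The closest earlier algorithms for arbitrary signals and outliers have conditions involving the product $mK$. For the full Fourier matrix of any size, Dragotti and Lu [3] solve $(\mathrm L_{m,K})$ if $mK<N/2$. This covers all pairs with $m+K<\sqrt{2N}$, while for prime $N$ we reach $m+K\le(1-\varepsilon)N$. For sparse interpolation with errors, the list decoders of Kaltofen and Pernet [10] and of Kaltofen and Yang [11] use $2(K+1)m-1$ and $\lfloor 4K/3+2\rfloor m$ specially placed samples.

Minimization of $\ell_1$ norms corrects a constant fraction of outliers among $O(m\log^2N)$ random Fourier measurements, under random models for the signs or supports [16, 17]. For matrices with independent normal entries it corrects an adversarial fraction of up to about $0.239$ [14]. These methods are far more practical than ours. To our knowledge, however, neither a polynomial bound on the number of solutions nor a polynomial-time algorithm was known for (F) or (G) throughout the range (2).

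Our main observation is that, after rescaling the signal and reducing modulo a suitable prime, the matrix $(A,I_n)$ becomes block triangular. Its diagonal blocks are check matrices of two Reed–Solomon codes, one for the signal and one for the outliers. The scaling divides the $n$ measurements between the two codes in any proportion we choose. This lets us apply the decoder of Brakensiek, Chen, Putterman, Zhang and Zheng [1] and Jeronimo [9], which we use as a black box.

Several other ingredients have earlier sources. Reduction modulo $1-q$ is classical in proofs of Chebotarev's theorem [5, 20], and our expansion resembles the flat limit of radial basis functions [4]. Decoding digit by digit is standard for codes over rings [8, 19, 21]. Our count of the resulting search tree is a variant of the argument for interleaved codes in [7]. Lattice reduction was used to find algebraic relations in [12] and for regression with discrete coefficients in [6].

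Section 2 states the main theorem and derives its consequences for $(\mathrm P_{0,0})$. Section 3 describes the algorithms and proves the theorem. Section 4 gives examples which show the limits of these results.

## 2. $\ell_0$ Minimization

We write $\Phi:=(A,I_n)$ and $y=(x,e)$. We call $y$ *sparse* if $\|x\|_0\le m$ and $\|e\|_0\le K$, and we call the support of a sparse vector a *pattern*. For a pattern $S$, let $\Phi_S$ consist of the corresponding columns and let $V_S\subset\mathbb C^n$ be their span. If all square submatrices of $A$ are invertible, then any $n$ columns of $\Phi$ are linearly independent. This property underlies the known result.

**Proposition 2.1** ([18, Proposition 2.2]). *Let all square submatrices of $A$ be invertible, let $b=Ax_0+e_0$ with $\|x_0\|_0=m$, $\|e_0\|_0=K$, and let $\lambda\ge1$. If $n\ge2K+(\lambda+1)m$, then $(x_0,e_0)$ is the only solution of $(\mathrm P_{0,0})$.*

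It is also noted in [18] that $n\ge2m+K$ suffices if the positions of the outliers are known. For (F) and (G), the next theorem comes within $\varepsilon n$ of this bound without that knowledge, at the price of a list. For $m>\varepsilon N$ it goes below the bound.

By *polynomial time* we mean a number of bit operations polynomial in $N$ and in the length of the input. The polynomial may depend on $\varepsilon$ and $\sigma$. Elements of $\mathbb Q(q)$ are given as quotients of integer polynomials in $q$, with all coefficients written out.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\varepsilon$ and $\sigma$, such that the following holds for every matrix of type* (F) *or* (G) *and all integers $m,K\ge0$ satisfying* (2).

(i) *For every $b\in\mathbb C^n$, problem $(\mathrm L_{m,K})$ has at most $N^C$ solutions.*

(ii) *For $b\in\mathbb Q(q)^n$, a deterministic algorithm computes all of them in polynomial time.*

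(iii) *Let $b\in\mathbb Q(\mathrm i)^n$ and a rational $\delta>0$ be given, and put $\Lambda:=2^{N^C}$. A deterministic algorithm computes in polynomial time at most $N^C$ sparse vectors $\hat y$ with $\|b-\Phi\hat y\|_2\le\Lambda\delta$. For every sparse $y_0\in\mathbb C^{N+n}$ with $\|b-\Phi y_0\|_2\le\delta$, one of them satisfies*

$$\operatorname{supp}\hat y\subset\operatorname{supp}y_0\qquad\text{and}\qquad\|\hat y-y_0\|_2\le\Lambda\delta .$$

Part (iii) treats the model (1), with rounding errors included in $z_0$. It makes no arithmetic assumption on $x_0$ or $e_0$, and the error bound does not depend on their size. If the non-zero entries of $y_0$ exceed $\Lambda\delta$ in modulus, its exact support appears in the list.

Before proving the theorem we draw two conclusions.

**Corollary 2.3.** *Fix $\varepsilon\in(0,1)$. Let $A$ be of type* (F) *or* (G), *let $b\in\mathbb Q(q)^n$, and let $\lambda\ge1$ be rational. Suppose that $b=Ax_0+e_0$ with $\|x_0\|_0\le m$, $\|e_0\|_0\le K$ and*

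$$n\ge K+\lambda m+\varepsilon N .$$

*Then all solutions of $(\mathrm P_{0,0})$ can be computed in polynomial time. For $\lambda\ge2$, the term $\varepsilon N$ may be replaced by $\varepsilon n$. Moreover, for every $b\in\mathbb Q(q)^n$, a feasible pair whose value is within $\varepsilon N$ of the minimum can be computed in polynomial time.*

*Proof.* Apply Theorem 2.2(ii) to all pairs of sparsity levels satisfying (2). Add the feasible pair $(0,b)$, and keep the candidates of least value. If the minimum is at most $n-\varepsilon N$, every minimizer satisfies $\|x\|_0+\|e\|_0\le n-\varepsilon N$ and is found. Otherwise $(0,b)$, whose value is at most $n$, is within $\varepsilon N$ of the minimum. If $\lambda\ge2$ and the minimum is at most $n-\varepsilon n$, every minimizer satisfies the second condition in (2). □

For random supports, the uniqueness in Proposition 2.1 also persists with about half of the measurements. For generic amplitudes this follows from a dimension count. The next result holds for all amplitudes, for instance when they are all equal.

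**Theorem 2.4.** *Fix $\varepsilon\in(0,1/2)$, let $A$ be of type* (F) *or* (G), *and let $a\in\mathbb C^{N+n}$ be arbitrary. Form $(x_0,e_0)$ by keeping the entries of $a$ independently and setting the others to zero. Signal entries are kept with probability $m/N\le\frac12-\varepsilon$, and outlier entries with probability $K/n\le\frac12-\varepsilon$. Let $b=Ax_0+e_0$ and $\lambda=1$. If*

$$n\ge m+K+\varepsilon N,$$

*then $(x_0,e_0)$ is the only solution of $(\mathrm P_{0,0})$ with probability at least $1-C_1e^{-c_1N}$. Here $C_1,c_1>0$ depend only on $\varepsilon$ and $\sigma$. If the entries of $a$ lie in $\mathbb Q(q)$, then $(x_0,e_0)$ is recovered in polynomial time with the same probability bound.*

*Proof.* Let $y=(x_0,e_0)$. For $c\in\ker\Phi\setminus\{0\}$ put

$$\Delta(y,c):=\|y-c\|_0-\|y\|_0=\sum_{i\in\operatorname{supp}c}\big(\mathbf 1_{y_i=0}-\mathbf 1_{y_i=c_i}\big),\qquad \Gamma(y):=\min_c\Delta(y,c).$$

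Then $y$ is the only minimizer if and only if $\Gamma(y)>0$. Each summand has mean at least $2\varepsilon$, and $\|c\|_0>n\ge\varepsilon N$. Hence $\mathbb E\,\Delta(y,c)\ge2\varepsilon^2N$ for every fixed $c$.

Obtain $y'$ from $y$ by resampling each entry independently with probability $\theta:=\varepsilon/16$. The pairs $(y,y')$ and $(y',y)$ have the same distribution, so

$$\mathbb P\big(\Gamma(y)\le0\big)\le2\,\mathbb P\big(\Gamma(y')\le\min\{0,\Gamma(y)\}\big). \tag{3}$$

By Hoeffding's inequality, the bounds $\|y'\|_0\le m+K+\varepsilon N/4$ and $\|y-y'\|_0\le\varepsilon N/4$ fail with probability exponentially small in $N$. Suppose that they hold and that the event on the right of (3) occurs. A vector $c$ attaining $\Gamma(y')$ then satisfies

$$\Delta(y',c)\le\min\{0,\Delta(y,c)\} \tag{4}$$

and

$$\|y-c\|_0\le\|y'-c\|_0+\varepsilon N/4\le\|y'\|_0+\varepsilon N/4\le n-\varepsilon N/2 .$$

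Since $\Phi(y-c)=\Phi y$, Theorem 2.2(i) with $\varepsilon/2$ shows that $c$ lies in a set of $N^{O(1)}$ vectors which is determined by $y$.

Condition on $y$ and fix $c$ in this set. Then $\Delta(y',c)$ is a sum of at most $2N$ independent terms in $[-1,1]$. Its mean is at least

$$(1-\theta)\Delta(y,c)+2\theta\varepsilon^2N\ \ge\ \min\{0,\Delta(y,c)\}+2\theta\varepsilon^2N .$$

By Hoeffding's inequality, (4) has probability at most $\exp(-\theta^2\varepsilon^4N)$. A union bound over $c$ proves the first assertion.

Finally, $\|y\|_0\le n-\varepsilon N/2$ except with exponentially small probability. The second assertion thus follows from Corollary 2.3 with $\varepsilon/2$. □

## 3. Algorithms

Throughout this section we assume (2), so that $m+K<n$. By decreasing $\varepsilon$ we may take it to be rational.

**Reed–Solomon codes.** For a prime $p$ and a set $E\subset\mathbb F_p$ of $\nu$ points, let

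$$\mathrm{RS}(E,k):=\{(f(j))_{j\in E}: f\in\mathbb F_p[X],\ \deg f<k\}.$$

This code has minimum distance $\nu-k+1$. The Berlekamp–Massey algorithm corrects up to $(\nu-k)/2$ errors. Beyond this radius we use the following result.

**Theorem 3.1** ([9, Theorem 1.1], cf. [1]). *Fix $\gamma>0$. Let $\nu$ be sufficiently large, let $p\ge\nu$ be prime, let $E\subset\mathbb F_p$ have $\nu$ elements, and let $1\le k\le(1-\gamma)\nu$. A deterministic algorithm finds, in time $p^{O_\gamma(1)}$, all words of $\mathrm{RS}(E,k)$ within Hamming distance $\nu-k-\gamma\nu$ of a given word. There are at most $\nu^{O_\gamma(1)}$ of them.*

**Vandermonde matrices.** We first solve $(\mathrm L_{m,K})$ for the matrix $G:=(g^{jk})_{j\in J,\,0\le k<N}$ over a field $\mathcal K$ with a discrete valuation $v$, in two settings.

(a) $N=p$ is prime, $g=e^{2\pi\mathrm i/p}$, $\mathcal K=\mathbb Q(g)$, and $v$ belongs to the prime ideal $(g-1)$.

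(b) $p$ is a prime with $N<p<2N$, $\mathcal K=\mathbb Q$, $v$ is the $p$-adic valuation, and $g>0$ is a rational number with $v(g-1)=1$. Here $g$ is part of the input.

In both settings all square submatrices of $G$ are invertible [13, 20]. Put $\varpi:=g-1$ and $\mathcal O:=\{\alpha\in\mathcal K:v(\alpha)\ge0\}$. Then $v(\varpi)=1$ and $\mathcal O/\varpi\mathcal O=\mathbb F_p$. In (a) we have $\mathcal O=\mathbb Z_{(p)}[g]$, and the residue map sends $g$ to $1$. Residues and linear algebra over $\mathcal K$ are computable in polynomial time.

**Lemma 3.2.** *For $1\le s<n$ one can compute in polynomial time an invertible $Q\in\mathcal K^{n,n}$ such that $H:=Q\,(\varpi^{-s}G,\ I_n)$ has entries in $\mathcal O$ and*

$$H\equiv\begin{pmatrix}H_1&0\\ H_3&H_2\end{pmatrix}\pmod\varpi .$$

*Here $H_1=(k^i)_{0\le i<s,\,0\le k<N}$, with $0^0=1$, and $H_2\in\mathbb F_p^{\,n-s,n}$ has kernel $\mathrm{RS}(J,s)$.*

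*Proof.* Let $\mu_k:=(g^k-1)/\varpi=1+g+\dots+g^{k-1}$, so that $\mu_k\equiv k \pmod\varpi$. The binomial theorem gives

$$g^{jk}=(1+\varpi\mu_k)^j\equiv\sum_{i=0}^{n-1}\binom ji\varpi^i\mu_k^i\pmod{\varpi^n}. \tag{5}$$

Let $B:=\big(\binom ji\big)_{j\in J,\,0\le i<n}$. Since $n\le N\le p$, column $i$ of $B$ modulo $\varpi$ consists of the values of a polynomial of exact degree $i$ at $n$ distinct points of $\mathbb F_p$. Thus $B$ is invertible over $\mathcal O$, and its first $s$ columns reduce to a basis of $\mathrm{RS}(J,s)$. By (5),

$$(B^{-1}G)_{ik}\in\varpi^i\,(k^i+\varpi\mathcal O),\qquad 0\le i<n .$$

Define $Q:=\operatorname{diag}\big(\varpi^{\max\{s-i,0\}}\big)_{0\le i<n}\,B^{-1}$. For $i<s$, the left part of row $i$ of $H$ reduces to $(k^i)_k$, and the right part is divisible by $\varpi^{s-i}$. For $i\ge s$, the left part has entries in $\varpi^{i-s}\mathcal O$, and the right part is row $i$ of $B^{-1}$. Modulo $\varpi$, the kernel of the last $n-s$ rows of $B^{-1}$ is spanned by the first $s$ columns of $B$. □

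The kernel of $H_1$ is the dual of a Reed–Solomon code. It is obtained from $\mathrm{RS}(\{0,\dots,N-1\},N-s)$ by multiplying coordinate $k$ by $\prod_{k'\ne k}(k-k')^{-1}$. Hence $\ker H_1$ and $\ker H_2$ have minimum distances $s+1$ and $n-s+1$.

We now choose $s$. Put $\gamma:=\varepsilon/3$ and assume $n\ge n_0$, where $n_0\ge1/\gamma$ is large enough for Theorem 3.1. Under the first condition in (2), let $s:=m+\lceil\gamma N\rceil$. Otherwise let $s:=2m+1$. In both cases $1\le s<n$ and

$$n-s\ge K+\gamma n,\qquad \frac{s+1-m}{s+1}\ge\gamma,\qquad\frac{n-s+1-K}{n-s+1}\ge\gamma . \tag{6}$$

To list the solutions of $H_1d'=\rho'$ with $\|d'\|_0\le m$, we take any solution of the linear system and find the words of $\ker H_1$ within distance $m$ of it. Theorem 3.1 does this for the first choice of $s$, because $m\le s-\gamma N$. The Berlekamp–Massey algorithm does it for the second choice. By (6), Theorem 3.1 also lists the solutions of $H_2d''=\rho''$ with $\|d''\|_0\le K$. Both computations take time $N^{O_\varepsilon(1)}$. Let $L=N^{O_\varepsilon(1)}$, $L\ge2$, bound the length of all these lists.

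Identify $\mathbb F_p$ with the digits $\{0,\dots,p-1\}$. Modulo $\varpi^t$, every vector over $\mathcal O$ has a unique representative $\sum_{i<t}\varpi^id_i$ with digit vectors $d_i$. We call this a *$t$-digit vector*. Its support is the union of the supports of the $d_i$.

**Algorithm 3.3.** *Input: $r\in\mathcal O^n$ and an integer $\tau\ge0$. Initialization: $Y_0:=\{0\}$.*

*For $t=0,\dots,2\tau$, form $Y_{t+1}$ by doing the following for each $y\in Y_t$.*

1. Compute the residue $(\rho',\rho'')\in\mathbb F_p^s\times\mathbb F_p^{n-s}$ of $\varpi^{-t}(r-Hy)$.
2. List all $d'$ with $H_1d'=\rho'$ and $\|d'\|_0\le m$.
3. For each such $d'$, list all $d''$ with $H_2d''=\rho''-H_3d'$ and $\|d''\|_0\le K$.
4. If $y+\varpi^t(d',d'')$ is sparse, put it into $Y_{t+1}$ and call it a *child* of $y$.

A vector can have up to $L^2$ children, so the sets $Y_t$ could conceivably grow exponentially in $t$. They do not, because branching forces the supports to grow.

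**Lemma 3.4.** *The set $Y_t$ consists of all sparse $t$-digit vectors $y$ with $Hy\equiv r\pmod{\varpi^t}$, and*

$$|Y_t|\le L^{2\log_2(1/\gamma)}\qquad\text{for all }t .$$

*Proof.* Let $y+\varpi^td$ be a sparse $(t+1)$-digit solution modulo $\varpi^{t+1}$. Then $y$ is a sparse $t$-digit solution modulo $\varpi^t$, and $d$ is sparse. By Lemma 3.2, the congruence modulo $\varpi^{t+1}$ is equivalent to the equations in steps 2 and 3. The first assertion follows by induction.

For the bound, put $\eta:=\log_2L\ge1$. Let $d_1,\dots,d_l$, $l\le L$, be distinct vectors in one coset of a linear code of minimum distance $D$. Let $S$ be a set of coordinates, put $S_i:=S\cup\operatorname{supp}d_i$, and suppose that $|S_i|\le D$ for all $i$. We claim that

$$\sum_{i=1}^l(D-|S_i|)^\eta\le(D-|S|)^\eta. \tag{7}$$

This is clear for $l=1$. For $l\ge2$, write $\xi_i:=D-|S_i|$ and order the vectors so that $\xi_1\ge\xi_2\ge\dots$. We have $|S_1\cup S_2|\ge\|d_1-d_2\|_0\ge D$ and $S\subset S_1\cap S_2$. Hence $\xi_1+\xi_2\le D-|S|$. By convexity,

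$$(\xi_1+\xi_2)^\eta-\xi_1^\eta\ \ge\ (2\xi_2)^\eta-\xi_2^\eta\ =\ (L-1)\,\xi_2^\eta\ \ge\ \sum_{i\ge2}\xi_i^\eta ,$$

which proves (7).

Assign to a sparse vector $y=(x,e)$ the weight

$$\Psi(y):=(s+1-\|x\|_0)^\eta\,(n-s+1-\|e\|_0)^\eta .$$

Sum $\Psi$ over the children of $y$. For fixed $d'$, the vectors $d''$ lie in one coset of $\ker H_2$, so (7) applies to the second factor. The vectors $d'$ lie in one coset of $\ker H_1$, so (7) then applies to the first factor. The children therefore have total weight at most $\Psi(y)$. It follows that $\sum_{y\in Y_t}\Psi(y)\le\Psi(0)$.

By (6), each sparse vector has weight at least $\gamma^{2\eta}\Psi(0)$. Hence $|Y_t|\le\gamma^{-2\eta}=L^{2\log_2(1/\gamma)}$. □

**Proposition 3.5.** *In settings* (a) *and* (b), *for every $w\in\mathcal K^n$ the equation $Gx+e=w$ has at most $N^{O_\varepsilon(1)}$ sparse solutions. They can be computed deterministically in polynomial time.*

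*Proof.* Each pattern supports at most one solution. If $n<n_0$, there are only $N^{O_\varepsilon(1)}$ patterns and we try all of them. So let $n\ge n_0$.

Multiply $(G,I_n,w)$ by a positive integer to make its entries algebraic integers. By Cramer's rule, every non-zero entry of a sparse solution is a quotient of two non-zero minors of this matrix. For such a minor $\alpha$, the number $p^{v(\alpha)}$ divides the norm of $\alpha$ over $\mathbb Q$. Applying Hadamard's inequality to each conjugate, we can compute a polynomially bounded $\tau_0$ with $0\le v(\alpha)\le\tau_0$ for all these minors.

Choose a polynomially bounded $\tau\ge\tau_0+s$ such that $r:=\varpi^\tau Qw\in\mathcal O^n$, and run Algorithm 3.3. If $(x,e)$ is a sparse solution, then $y:=\varpi^\tau(\varpi^sx,e)$ satisfies $Hy=r$. Its non-zero entries have valuations in $[0,2\tau]$. Its $(2\tau+1)$-digit representative therefore has the same support as $(x,e)$, and it belongs to $Y_{2\tau+1}$.

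It remains to solve $Gx+e=w$ on each support occurring in $Y_{2\tau+1}$ and to discard the inconsistent systems. Lemma 3.4 bounds the number of supports and the number of decoder calls. Vectors with at most $2\tau+1$ digits have polynomial bit length, so the total time is polynomial. □

**Exact data.** We return to the matrices (F) and (G). Let $\Phi(X)$ be obtained from $\Phi$ by writing an indeterminate $X$ for $q$. The *length* of an integer polynomial is the sum of the moduli of its coefficients. If $P\in\mathbb Z[X]$ has degree at most $D$ and length at most $2^D$, with $D\ge1$ and $P(q)\ne0$, then

$$|P(q)|\ge2^{-(N-2)D}\ \text{ for (F)},\qquad |P(q)|\ge2^{-c(\sigma)D^3}\ \text{ for (G)}. \tag{8}$$

For (F), the product of the $N-1$ conjugates of $P(q)$ is a non-zero integer, and each conjugate has modulus at most $2^D$. For (G) we use a theorem of Cijsouw [2]. It states that for algebraic $\alpha\neq0$, a non-constant integer polynomial of degree at most $d$ and height at most $h$ satisfies $|P(e^\alpha)|>\exp(-c(\alpha)d^2(d+\log h))$. In particular, $q$ is transcendental in case (G).

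To handle noise later, we decode a whole subspace at once.

**Proposition 3.6.** *Let $A$ be of type* (F) *or* (G), *and let $W\subset\mathbb C^n$ be spanned by given vectors $w_0,\dots,w_l\in\mathbb Z[q]^n$. One can compute deterministically in polynomial time a family $\mathcal S$ of at most $N^{O_\varepsilon(1)}$ patterns with two properties:*

1. *$W\subset V_S$ for every $S\in\mathcal S$.*
2. *Every pattern $S_0$ with $W\subset V_{S_0}$ contains a member of $\mathcal S$.*

*Proof.* Put $w(X,Z):=\sum_iZ^iw_i(X)$. For each pattern $S$, consider the minors of order $|S|+1$ of $(\Phi_S(X),w(X,Z))$. Since $\Phi_S$ has full column rank, $W\subset V_S$ holds if and only if all these minors vanish identically in $Z$ at $X=q$. We can compute a polynomially bounded $D$, independent of $S$, such that the minors have length at most $2^D$ and degree less than $D$ in $X$. We now substitute numbers for $X$ and $Z$ without creating new zeros.

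For (F), put $X=q$ and $Z=2^{ND+1}$. A minor which does not vanish identically at $X=q$ is a polynomial in $Z$. By (8) and Cauchy's bound, its roots have modulus at most $1+2^{(N-1)D}$. It thus stays non-zero. We are in setting (a).

For (G), choose a prime $N<p<2N$, let $h:=1+p+p^22^D$, and put $X=h$, $Z=h^D$. As $q$ is transcendental, a minor vanishes identically at $X=q$ only if it is the zero polynomial. The substitution $Z=X^D$ keeps distinct monomials distinct, and $h>1+2^D$. By Cauchy's bound, non-zero minors therefore stay non-zero. Moreover,

$$h^{(j-k)^2}=h^{j^2}g^{jk}h^{k^2},\qquad g:=h^{-2},$$

and $v(g-1)=v(h-1)+v(h+1)=1$ because $p$ is odd. Scaling rows and columns does not change the supports of solutions, so we are in setting (b).

In both cases, $W\subset V_S$ holds exactly when the specialized vector $w$ lies in the span of the specialized columns in $S$. Let $\mathcal S$ be the family of supports of the sparse solutions of the specialized system. It has both properties, and Proposition 3.5 computes it. □

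*Proof of Theorem 2.2* (i) *and* (ii). Let $b\in\mathbb C^n$ have sparse solutions with supports $S_1,\dots,S_l$. Distinct solutions have distinct supports. The space $W:=\bigcap_iV_{S_i}$ contains $b$. It is defined by linear equations over $\mathbb Q(q)$, so it is spanned by vectors in $\mathbb Z[q]^n$. By Proposition 3.6, each $S_i$ contains some $S\in\mathcal S$, and $b\in V_S$. The independence of the columns in $S_i$ forces $S=S_i$. Hence $l\le|\mathcal S|$, which proves (i).

If $b\in\mathbb Q(q)^n$, clear denominators and take $W:=\mathbb Cb$. By the same argument, $\mathcal S$ contains the support of every sparse solution. Solving the corresponding linear systems proves (ii). □

**Noisy data.** We now replace an inexact vector $b$ by an exact subspace. We call a quantity *moderate* if its modulus or norm is at most $2^{N^{O(1)}}$, where the constant depends only on $\sigma$. By (8) and Cramer's rule we have the following fact.

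$(*)$ Consider a square matrix of order at most $n$ whose entries are integer polynomials in $q$ of degree at most $N^3$ and of moderate length. If it is invertible, its inverse is moderate.

**Proposition 3.7.** *Let $A$ be of type* (F) *or* (G). *Given $b\in\mathbb Q(\mathrm i)^n$ and a rational $\delta>0$, one can compute deterministically in polynomial time vectors in $\mathbb Z[q]^n$ whose span $W$ has two properties:*

1. *$W\subset V_S$ for every pattern $S$ with $\operatorname{dist}(b,V_S)\le\delta$.*
2. *$\operatorname{dist}(b,W)/\delta$ is moderate.*

*Proof.* Identify a vector $c\in\mathbb Z[X]^n$ of degree less than $N^3$ with its coefficient vector $(c_{jk})\in\mathbb Z^{nN^3}$. Compute $\vartheta_{jk}\in\mathbb Z[\mathrm i]$ with $|\vartheta_{jk}-q^kb_j/\delta|\le1$, and put $\vartheta(c):=\sum_{j,k} c_{jk}\vartheta_{jk}$. Then

$$\big|\vartheta(c)-c(q)^{\mathrm T}b/\delta\big|\le\|c\|_1 . \tag{9}$$

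The vectors $(c,\operatorname{Re}\vartheta(c),\operatorname{Im}\vartheta(c))$ form an integer lattice of rank $nN^3$. The LLL algorithm [15] computes in polynomial time a basis $f_1,f_2,\dots$ whose Gram–Schmidt vectors satisfy $\|f_i\|_2\le2^{(t-1)/2}\|f_t^*\|_2$ whenever $i\le t$.

Let $t$ be the largest index with $\|f_t^*\|_2\le3\,n!$, or $t=0$ if there is none. Then $f_1,\dots,f_t$ are moderate. A lattice vector whose last non-zero coordinate in this basis has index $i$ has norm at least $\|f_i^*\|_2$. Hence all lattice vectors of norm at most $3\,n!$ lie in the span of $f_1,\dots,f_t$. Let $c_1,\dots,c_t\in\mathbb Z[X]^n$ correspond to these basis vectors, and define

$$W:=\{w\in\mathbb C^n: c_i(q)^{\mathrm T}w=0\ \text{ for }1\le i\le t\}.$$

Linear algebra over $\mathbb Q(q)$ gives a spanning set in $\mathbb Z[q]^n$ in polynomial time.

To prove property 1, choose $|S|$ independent rows of $\Phi_S$. Adjoin one further row. The signed maximal minors of this submatrix of $\Phi_S(X)$, padded with zeros, form a vector $c$ with $c(q)^{\mathrm T}\Phi_S=0$. As the further row varies, we obtain $n-|S|$ independent linear equations which define $V_S$.

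The entries of $\Phi(X)$ are zero or monomials of degree less than $N^2$. So each such $c$ has degree less than $N^3$ and $\|c\|_1\le(|S|+1)!\le n!$. Since $|q|\le1$ and $\operatorname{dist}(b,V_S)\le\delta$, we have $|c(q)^{\mathrm T}b|\le n!\,\delta$. By (9), the lattice vector of $c$ has norm at most $3\,n!$. Thus $c$ is a combination of $c_1,\dots,c_t$, and $W\subset V_S$.

Property 2 is trivial if $W=\mathbb C^n$. Otherwise choose an invertible submatrix of maximal order in the matrix with rows $c_i(q)^{\mathrm T}$. Its inverse is moderate by $(*)$, and the numbers $c_i(q)^{\mathrm T}b/\delta$ are moderate by (9). We can therefore satisfy the chosen equations by changing the chosen coordinates of $b$ by a moderate multiple of $\delta$. The other equations are linear combinations of the chosen ones, so the changed vector lies in $W$. □

*Proof of Theorem 2.2* (iii). Compute $W$ by Proposition 3.7 and then $\mathcal S$ by Proposition 3.6. For each $S\in\mathcal S$, output a vector $\hat y$ supported in $S$ which is within $\delta$ of the least squares solution of $\Phi_Sy=b$.

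For every pattern $S$, fact $(*)$ applies to an invertible submatrix of $\Phi_S$ of order $|S|$. Hence the reciprocal of the least singular value of $\Phi_S$ is moderate. An approximation of $q$ with $N^{O(1)}+O(\log(2+\|b\|_2/\delta))$ bits therefore suffices to compute $\hat y$, and the running time is polynomial. Since $W\subset V_S$,

$$\|b-\Phi\hat y\|_2\le\operatorname{dist}(b,W)+\|\Phi\|_2\,\delta ,$$

which is a moderate multiple of $\delta$.

Now let $y_0$ be sparse with support $S_0$ and $\|b-\Phi y_0\|_2\le\delta$. Then $W\subset V_{S_0}$, so $S_0$ contains some $S\in\mathcal S$. For the corresponding output, $\hat y-y_0$ is supported in $S_0$, and $\|\Phi(\hat y-y_0)\|_2/\delta$ is moderate. The bound on the least singular value of $\Phi_{S_0}$ shows that $\|\hat y-y_0\|_2/\delta$ is moderate. Taking $C$ large enough completes the proof. □

## 4. Examples

We have not tried to optimize the exponents in the running time, and we make no claim of practical efficiency. The following examples show why several features of the results cannot be removed.

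**Lists are necessary.** Let $m,K\ge1$ and $n<2m+2K$. We can choose $n+1$ columns of $\Phi$, at most $2m$ of them from $A$ and at most $2K$ from $I_n$. They support a non-zero kernel vector, which is the difference of two sparse vectors. These two vectors give the same data. So no method can recover every sparse pair uniquely below $2m+2K$ measurements.

**The bound $m+K$ is optimal.** Let $n=m+K$, and choose $b$ outside the finitely many hyperplanes spanned by $n-1$ columns of $\Phi$. Then every pattern of size $n$ is the exact support of a solution. There are $\binom Nm\binom nK$ such patterns, which is exponential in $N$ when $m$ and $K$ are proportional to $N$. Thus neither the coefficient of $m$ nor that of $K$ in the first condition of (2) can be lowered if Theorem 2.2 is to hold for all $\varepsilon>0$.

**Exponential amplification of noise is unavoidable for (F).** Let $A$ be the full Fourier matrix and $m=\lfloor N/5\rfloor$. Put $x_k=2^{1-m}\binom{m-1}{k}$. Then

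$$\|x\|_2\ge m^{-1/2},\qquad |(Ax)_j|=|\cos(\pi j/N)|^{m-1}.$$

Let $e$ cancel $Ax$ at the indices with $\min\{j,N-j\}\le N/10$ and vanish elsewhere. Then $\|e\|_0\le N/5+1$, and $y=(x,e)$ satisfies

$$\|\Phi y\|_2\le\sqrt N\,\cos(\pi/10)^{m-1}.$$

All vectors $ty$ with $0\le t\le\delta/\|\Phi y\|_2$ are consistent with $b=0$ at noise level $\delta$. Covering this segment by $N^C$ balls of radius $\Lambda\delta$ requires $\Lambda\ge2^{cN}$ for some $c>0$ and all large $N$. We do not determine the best exponent of $N$ in $\log\Lambda$.

**Uniqueness needs an outlier density of at most one half.** In Theorem 2.4, take the first column $u$ of $A$ as the vector of outlier amplitudes. Adding $1$ to the first entry of $x_0$ and replacing $e_0$ by $e_0-u$ leaves $b$ unchanged. The new outlier vector has $n-\|e_0\|_0$ non-zero entries. If $K/n$ is a constant larger than $1/2$, the new pair has the smaller value in $(\mathrm P_{0,0})$ with probability tending to one. Under (2), the true pair still appears in the list of Theorem 2.2.
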